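# On the Worst Case of Gaussian Selection Mechanisms: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Report Noisy Max and Above Threshold select a query by comparing noisy answers. Lebensold, Precup and Balle showed that, with Gaussian noise and bounded queries, the first satisfies pure differential privacy and the second satisfies pure ex-post differential privacy, with tight bounds. Their analysis locates the worst-case answers using a monotone form of l'Hôpital's rule and the convexity of cumulant generating functions. We derive both bounds from one lemma, whose proof is a translation of the integration variable followed by Chebyshev's association inequality. The argument is self-contained, takes no derivatives, and treats answers above and below the threshold in the same way.

## 1 INTRODUCTION

Differential privacy (DP) limits how much one person's data can change the probability of an output (Dwork et al., 2006). Selection mechanisms economize on privacy by revealing which query is large while withholding the answers. *Report Noisy Max* does this offline, returning the index of the largest noisy answer. *Above Threshold* does it online, stopping at the first noisy answer that reaches a noisy threshold.

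With Laplace noise, both mechanisms are analyzed by shifting the noise, which changes its density by a bounded factor. With Gaussian noise that factor is unbounded. Lebensold, Precup and Balle (2024), henceforth LPB, showed that pure guarantees survive when the queries take values in a known interval. Their main theorem gives the ex-post privacy loss of Gaussian Above Threshold. The difficulty is to prove that the loss is greatest at the corner of the query range where the observed output is least likely.

**Contributions.** We give a short proof of this theorem and of its companion for Report Noisy Max. We observe that the shift from the Laplace analysis still works, because the factor it produces is *monotone*, although no longer bounded. The likelihood ratio is an average of this factor. Moving a query answer toward the corner reweights the average toward larger values, and so increases it.

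This replaces the analytic steps in LPB's proof: the monotone l'Hôpital rule, differentiation under the integral, the rewriting of derivatives as moment generating functions, and the convexity of their logarithms. It also covers Above Threshold directly, whereas LPB refer back to their argument for Report Noisy Max. We obtain the exact worst-case bounds with no additional assumptions.

## 2 PRELIMINARIES

**Differential Privacy.** Write $D\simeq D'$ for neighboring datasets in a space $\mathcal X$. A query $q:\mathcal X\to\mathbb R$ has sensitivity at most $\Delta$ if $|q(D)-q(D')|\le\Delta$ whenever $D\simeq D'$.

**Definition (Ex-Post DP; Ligett et al., 2017).** A mechanism $M$ with discrete outputs is $\epsilon_{\rm p}$-ex-post-DP if, for all $D\simeq D'$ and every possible output $o$,
$$\log\frac{\Pr[M(D)=o]}{\Pr[M(D')=o]}\le\epsilon_{\rm p}(o).$$
The left side is the *privacy loss*. When $\epsilon_{\rm p}$ is a constant $\epsilon$, this is pure $\epsilon$-DP.

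**Gaussian Report Noisy Max.** On queries $q_1,\dots,q_d$, the mechanism returns $\arg\max_i\,(q_i(D)+Z_i)$, where the $Z_i\sim\mathcal N(0,\sigma^2)$ are independent.

**Gaussian Above Threshold** (Zhu and Wang, 2020). Fix a threshold $\rho\in\mathbb R$, and draw independent $X\sim\mathcal N(0,\sigma_X^2)$ and $Z_1,Z_2,\ldots\sim\mathcal N(0,\sigma_Z^2)$. At step $i$ the mechanism outputs $\top$ and halts if $q_i(D)+Z_i\ge\rho+X$. Otherwise it outputs $\bot$ and continues. Each query may depend on the earlier outputs.

All variances are positive, and $\Phi$ is the standard Gaussian CDF. Vectors are compared coordinatewise, and $\mathbf 1$ is the all-ones vector.

## 3 PURE PRIVACY FROM A SINGLE LEMMA

We state LPB's two bounds, beginning with the offline one, and then the lemma behind both. Complete proofs are in Appendix A.

### 3.1 Warm-Up: The Offline Bound

**Theorem 1 (Gaussian Report Noisy Max).** *Suppose $d>1$ and $q_1,\dots,q_d:\mathcal X\to[a,b]$ each have sensitivity at most $\Delta$. Put $c=b-a$. Then Gaussian Report Noisy Max is $\epsilon$-DP for*
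$$\epsilon=\log\frac{\mathbb E_{z\sim\mathcal N(0,1)}\left[\Phi\left(z-\frac{c-2\Delta}{\sigma}\right)^{d-1}\right]}{\mathbb E_{z\sim\mathcal N(0,1)}\left[\Phi\left(z-\frac{c}{\sigma}\right)^{d-1}\right]}.$$

Once the winner's noise is fixed, the $d-1$ comparisons are independent. Increasing that noise makes each of them more likely to succeed.

### 3.2 The Ex-Post Bound for Above Threshold

**Theorem 2 (Gaussian Above Threshold).** *Suppose $q_1,q_2,\ldots:\mathcal X\to[a,b]$ each have sensitivity at most $\Delta$. Put*
$$\psi_\xi(x)=\Phi\left(\frac{x+\rho-b+\xi}{\sigma_Z}\right),\qquad \beta_\xi(x)=\Phi\left(\frac{-x-\rho+a+\xi}{\sigma_Z}\right).$$
*Then Gaussian Above Threshold is $\epsilon_{\rm p}$-ex-post-DP, where for every $t\ge1$,*
$$\epsilon_{\rm p}(\bot^{t-1}\top)=\log\frac{\mathbb E_{x\sim\mathcal N(0,1)}\left[\psi_\Delta(\sigma_Xx)^{t-1}\,\beta_\Delta(\sigma_Xx)\right]}{\mathbb E_{x\sim\mathcal N(0,1)}\left[\psi_0(\sigma_Xx)^{t-1}\,\beta_0(\sigma_Xx)\right]}.$$

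These are the bounds at which LPB's proofs arrive. Their displayed statements omit the logarithm, which only weakens them, and their displays for Above Threshold have misprints in the arguments of $\Phi$. Appendix B reconciles the formulas and checks that the bounds above are attained.

For Above Threshold the shared noise acts in two directions: a higher threshold favors each $\bot$ and disfavors the final $\top$. LPB's lemma for Report Noisy Max compares two expectations that differ only in the mean of the shared Gaussian. For $t\ge2$ the ratio in Theorem 2 is not of that form. We therefore allow both directions from the start.

### 3.3 Monotonicity of the Shift Ratio

Let $f$ be the density of $\mathcal N(0,\sigma_X^2)$, and let $F(x)=\Phi(x/\sigma_Z)$. Fix signs $s_1,\dots,s_n\in\{+1,-1\}$. For $u\in\mathbb R^n$ define
$$p_u(x)=f(x)\prod_{i=1}^nF(u_i+s_ix),\qquad P(u)=\int_{\mathbb R}p_u(x)\,dx\in(0,1].$$
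We think of $u_i$ as the margin by which the $i$th comparison favors the observed output before noise is added.

**Lemma 3.** *For every $h\ge0$, the ratio $R(u)=P(u+h\mathbf 1)/P(u)$ is non-increasing in each coordinate of $u$.*

Since $P$ is increasing in each coordinate, the lemma gives
$$u\le u'+h\mathbf 1\ \text{ and }\ u'\ge u^*\quad\Longrightarrow\quad\frac{P(u)}{P(u')}\le R(u')\le R(u^*).\tag{1}$$
Both theorems are instances of (1). Sensitivity supplies the first hypothesis, and the bounded range supplies the second.

## 4 RELATED WORK

The proof draws on three lines of work.

**Gaussian Selection.** Zhu and Wang (2020) analyzed Gaussian Above Threshold under Rényi DP, and Ligett et al. (2017) introduced ex-post privacy. The closest work is LPB. The two theorems, the extremal datasets, and the reduction to a ratio of one-dimensional integrals are theirs. Our contribution is the proof that this ratio is monotone. We know of no other proof of Theorem 2. LPB also propose a composition filter, which is independent of these theorems (see Appendix B).

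**The Sparse Vector Technique** originates with Dwork et al. (2009). Its standard Laplace analysis moves the threshold by $\Delta$, so that the negative answers cost nothing and each positive answer absorbs a shift of $2\Delta$ (Dwork and Roth, 2014; Lyu et al., 2017). Our change of variable is this shift when the coordinate under study is a $\bot$, and its mirror image when that coordinate is a $\top$.

**Monotone Likelihood Ratios.** Chebyshev's association inequality and its two-copy proof are classical (Hardy et al., 1952). So is the principle that an increasing reweighting raises the mean of an increasing function (Karlin, 1968). Vinterbo (2022) uses monotone likelihood ratios to analyze additive log-concave noise in DP. We recall two further connections from memory, and rely on neither. The case of Lemma 3 with equal signs corresponds to increasing differences of log demand in discrete choice models (Quint, 2014). The conclusion of the lemma is, up to reflection, a multivariate increasing failure rate property (Brindley and Thompson, 1972).

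## 5 CONCLUSION

The worst cases of both Gaussian selection mechanisms follow from one shift and one correlation inequality. Because Lemma 3 permits any pattern of signs, (1) also applies to transcripts with several $\top$ answers against the same noisy threshold. Beyond symmetry and positivity, the proof uses Gaussianity only through the monotonicity of two ratios (fact (a) in Appendix A.3). It therefore carries over to other noise distributions with these properties.

## A PROOFS FROM SECTION 3

We first reduce each theorem to (1), and then prove the lemma.

### A.1 Gaussian Report Noisy Max

*Proof of Theorem 1.* By relabeling, it suffices to consider the output $d$. Take $n=d-1$, $\sigma_X=\sigma_Z=\sigma$, and all signs $+1$. Set $u_i(D)=q_d(D)-q_i(D)$. Conditioning on $Z_d=x$ gives $\Pr[M(D)=d]=P(u(D))$.

For $D\simeq D'$ we have $u(D)\le u(D')+2\Delta\mathbf 1$ and $u(D')\ge-c\mathbf 1$. By (1) with $h=2\Delta$, the privacy loss is at most $\log R(-c\mathbf 1)$. Substituting $x=\sigma z$ shows that this is the stated $\epsilon$. ∎

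### A.2 Gaussian Above Threshold

*Proof of Theorem 2.* The queries are bounded, so the mechanism halts almost surely. Fix the output $o=\bot^{t-1}\top$. This also fixes $q_1,\dots,q_t$ when they are chosen adaptively (condition on the analyst's coins, if any). Take $n=t$ and
$$s=(+1,\dots,+1,-1),\qquad u(D)=\big(\rho-q_1(D),\ \dots,\ \rho-q_{t-1}(D),\ q_t(D)-\rho\big).$$
Given $X=x$, the comparisons are independent. Comparison $i<t$ gives $\bot$ with probability $F(u_i(D)+x)$, and comparison $t$ gives $\top$ with probability $F(u_t(D)-x)$. Hence $\Pr[M(D)=o]=P(u(D))$.

For $D\simeq D'$ we have
$$u(D)\le u(D')+\Delta\mathbf 1,\qquad u(D')\ge u^*:=(\rho-b,\ \dots,\ \rho-b,\ a-\rho).$$
By (1) with $h=\Delta$, the privacy loss is at most $\log R(u^*)$. This equals $\epsilon_{\rm p}(o)$, because $P(u^*+\xi\mathbf 1)=\mathbb E[\psi_\xi(X)^{t-1}\beta_\xi(X)]$. ∎

### A.3 The Shift Ratio

We use two standard facts, and include their proofs.

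**(a)** *For $\theta\ge0$, the ratios $f(x-\theta)/f(x)$ and $F(x-\theta)/F(x)$ are non-decreasing in $x$.*

The first ratio is $e^{(\theta x-\theta^2/2)/\sigma_X^2}$. The second is $\mathbb E\big[e^{(\theta Z-\theta^2/2)/\sigma_Z^2}\mid Z\le x\big]$ with $Z\sim\mathcal N(0,\sigma_Z^2)$. Raising $x$ adds to this average only values at least as large as those already in it.

**(b)** (Chebyshev) *If $w$ and $r$ are non-decreasing, $w(Y)$ is integrable and $r$ is bounded, then $\mathbb E[w(Y)r(Y)]\ge\mathbb E[w(Y)]\,\mathbb E[r(Y)]$.*

To see this, expand $\mathbb E[(w(Y)-w(Y'))(r(Y)-r(Y'))]\ge0$, where $Y'$ is an independent copy of $Y$.

*Proof of Lemma 3.* Let $v$ be obtained from $u$ by lowering $u_j$ by $\theta\ge0$. We must show that $R(v)\ge R(u)$. Since $f$ is even, reversing all the signs leaves $P$ unchanged, so we may assume $s_j=+1$.

Write $P(u+h\mathbf 1)=\int p_{u+h\mathbf 1}(x-h)\,dx$. The translation cancels $h$ in every factor with sign $+1$, and leaves
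$$P(u+h\mathbf 1)=\int w(x)\,p_u(x)\,dx,\qquad w(x)=\frac{f(x-h)}{f(x)}\prod_{i:\,s_i=-1}\frac{F(u_i-x+2h)}{F(u_i-x)}.$$
The function $w$ does not involve $u_j$, so the same identity holds for $v$ with the same $w$.

By (a), $F(y+2h)/F(y)$ is non-increasing in $y$. Thus each factor of $w$ is positive and non-decreasing in $x$, and so is $w$. Also by (a), the function
$$r(x)=\frac{p_v(x)}{p_u(x)}=\frac{F(u_j+x-\theta)}{F(u_j+x)}\in(0,1]$$
is non-decreasing. Let $Y$ have density $p_u/P(u)$, so that $\mathbb E[w(Y)]=R(u)<\infty$. By (b),
$$R(v)=\frac{\int w\,r\,p_u}{\int r\,p_u}=\frac{\mathbb E[w(Y)r(Y)]}{\mathbb E[r(Y)]}\ge\mathbb E[w(Y)]=R(u).\qquad∎$$

## B COMPARISON WITH THE PUBLISHED STATEMENTS

Nothing in this appendix is needed for the proofs above.

**The bounds are attained.** Suppose $\Delta\le b-a$, which loses nothing because no query with range $[a,b]$ has larger sensitivity. Use LPB's extremal pair. The selected query equals $a+\Delta$ on $D$ and $a$ on $D'$, and every other query equals $b-\Delta$ on $D$ and $b$ on $D'$. For either mechanism, $u(D')$ is then the corner $u^*$ used in (1), and $u(D)=u^*+h\mathbf 1$. So (1) holds with equality, and no smaller bound is valid under the same hypotheses.

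**The misprints.** Where Theorem 2 has $b$ in $\psi_\xi$, LPB print $b+a$ in their main text and $b-a$ in their appendix. Their main text also has $x$ in place of $-x$ in $\beta_\xi$. Their proof evaluates the ratio at the answers $(b,\dots,b,a)$, which gives the formula in Theorem 2. For $a=0$, the setting of their experiments, their appendix formula is exactly $e^{\epsilon_{\rm p}}\ge\epsilon_{\rm p}$, and so it follows from Theorem 2.

For general intervals neither printed formula can be taken literally. Take $t=2$, $a=\rho=0$, $\Delta>0$ and $b=k\Delta$ for an integer $k\ge1$. With signs $(+1,-1)$, put $G_k=P(-k\Delta,0)$. The extremal pair has likelihood ratio at least $G_{k-1}/G_k$. These ratios are unbounded in $k$, because $G_k\le\Pr[Z_1-X\le-k\Delta]$ decays faster than any exponential.

Now add a constant $L$ to $a$, $b$, $\rho$ and all the queries. This changes neither the privacy loss nor $\beta_\xi$. However, the printed $\psi_\xi$ tends to $1$, as $L\to+\infty$ in the appendix version and as $L\to-\infty$ in the main-text version. Each printed bound therefore tends to a finite constant independent of $k$, and fails for suitable $k$ and $L$.

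**The composition filter.** LPB separately state an $(\epsilon,\delta)$-DP guarantee for a filter. It continues while the accumulated ex-post loss, plus a bound on the next loss that holds with probability $1-\delta$, stays below $\epsilon$. We do not reprove that statement, because as written it does not account for the accumulation of failure probabilities.

Let $\epsilon>0$ and $0<\delta<1$, and let each mechanism reveal the dataset with probability $\delta$ and output $\bot$ otherwise. The loss on $\bot$ is zero, so the filter continues until the dataset is revealed, which happens almost surely. An example of this kind appears in Taylor et al. (2026, proof of Proposition 4.1). Theorems 1 and 2 are unaffected.
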